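# Complete equational laws for programs with dynamic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the equational theory of loop-free programs that read, write and allocate cells containing pointers, assuming that every cell type occurs in some finite heap. Eight schemes of equations prove all equivalences between such programs, and no further equation can be added consistently. The schemes present the part of the full ground local state monad generated by these three operations. An extra operation of infinite arity gives a presentation of the whole monad. For a finite signature, the loop-free theory has a finite presentation if and only if no cell type is recursive. The obstruction is cyclic garbage: the laws that discard different shapes of cycle are independent, and without them the calculus describes exactly reference counting. One more scheme gives completeness for loop-free programs that call unknown first-order procedures with private state. With infinitary rules, the calculus extends to recursive programs.

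## 1. Introduction

Programs in C++, Java or ML keep much of their data in dynamically allocated cells that point to each other. Compositional verifiers and optimizing compilers handle such programs by replacing a fragment with a simpler one that has the same effect in every context. Each replacement is an equation between programs, and one would like a list of equations from which all the others follow.

Kostyukov et al. [1] describe the effect of a fragment by a *symbolic heap* and prove laws for composing, merging and updating such heaps. One rule of their calculus appeals to semantic equality of terms, so the calculus does not itself say which equalities hold. It also has no laws for allocation, and its authors note that allocation inside loops is not handled correctly.

The same question is known in semantics. Memory whose cells may contain pointers is called *full ground local state*, and Kammar, Levy, Moss and Staton [2] constructed a monad for it. Finding an algebraic presentation of this monad, by operations and equations, is stated as an open problem by van Rooij, Kammar, Lindley and Matache [3].

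We assume throughout that every cell type occurs in some finite heap. The contributions are as follows.

1. Eight schemes of equations are complete for loop-free programs, and their theory is maximal (Theorems 1 and 2).
2. Restricting the garbage law gives a complete calculus for every choice of collectible cycles, including reference counting (Theorems 3 and 4).
3. For finite signatures, the loop-free theory is finitely presentable exactly when there are no recursive types (Theorem 5).
4. Completeness extends to unknown first-order procedures and, separately, to commuting effects such as probabilistic choice (Theorems 6 and 7).
5. An operation of infinite arity presents the whole monad of [2]. Together with a limit rule, it gives completeness for recursive programs (Theorems 8 and 9).

## 2. Overview

Plotkin and Power [4] gave equations for local state whose cells contain data but no pointers. Staton [5] proved completeness for this kind of state, including the fact that no equation can be added consistently. Laws (1)–(4) below are among those of [4], and laws (5)–(8) adapt the familiar allocation laws to the simultaneous allocation of [2]. Once cells contain pointers, reading discovers new cells, writing can publish private cells, and garbage can be cyclic.

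The closest completeness theorem for pointers is due to Mason and Talcott [6]. Their deductive system is complete for first-order, recursion-free expressions over mutable Lisp cells. It has a garbage rule, and its completeness proof uses symbolic evaluation, as ours does. Its judgements carry hypotheses about the contents of memory, so it is not an algebraic presentation. Theorem 1 is an equational counterpart of that result, in which such hypotheses are expressed by writes.

We split on the contents of a cell only when the program touches it. This is the lazy initialization of Khurshid, Păsăreanu and Visser [7], on which [1] is also built. Equivalence in the presence of unknown procedures has been studied through games and automata by Murawski and Tzevelekos [8], whose aim is decidability rather than equational laws.

Section 6 parallels the theory of regular expressions, which has no finite equational basis [9] but has an explicit infinite one [10]. The failure of reference counting on cycles is classical [11]. Here it turns out to be the only obstruction to a finite basis.

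## 3. Demonstration language

**Definition 1.** A *signature* consists of a set of *sorts* and, for each sort, a set of *constructors*. Each constructor has a finite list of argument sorts. A *world* $w$ is a finite set of sorted names, and different names denote different cells. A *renaming* is a sort-preserving injection between worlds. We write $w+n$ for disjoint union and leave inclusions implicit.

A *value* of sort $s$ over $w$ is an expression $c(b_1,\dots,b_k)$, where $c$ is a constructor of $s$ and the $b_i\in w$ have the required sorts. A *block* $\beta$ over $w$ assigns to each name of a new world $n=\operatorname{dom}\beta$ a value of its sort over $w+n$. If $\gamma$ is a block over $w+n$, then $\beta+\gamma$ is a block over $w$. A *heap* is a block over the empty world.

For example, integer lists have one sort, with constructors $\mathit{nil}$ and $\mathit{cons}_k(\mathit{list})$ for $k\in\mathbb Z$. Our standing assumption is that **every sort occurs in some heap**. With finitely many sorts, this just says that each sort has a constructor.

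A program ends by returning an outcome. An *outcome family* $X$ is a functor from worlds and renamings to sets. It is *plain* if $X(w)$ consists of all expressions $x(b_1,\dots,b_k)$, where $x$ ranges over labels with prescribed argument sorts and $b_i\in w$. A label can be read as an exit of a fragment, such as **halt** or **fail**, and its arguments as the live variables. The values of a sort form a plain family.

**Definition 2.** Let $V$ be plain. A *pattern* over $w$ is an element $p\in V(w+m)$ in which every name of $m$ occurs, taken up to renaming of $m$. A *branching* $t(\cdot)$ over $w$ gives a program $t_p$ over $w+m$ for each pattern $p$.

Thus each pointer in a pattern is either a name already known or a newly discovered one. Given a renaming $\iota:w\to w'$ and $v\in V(w')$, there are a unique pattern $p$ and a unique extension $\iota':w+m\to w'$ with $\iota'p=v$. We put $t(v)=\iota't_p$. This also defines renaming of branchings: the branch of $\iota t(\cdot)$ at a pattern $q$ is $t(q)$.

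*Programs* over $w$ with outcomes in $X$ are the well-founded trees of Fig. 1.

$$
\begin{array}{lll}
t::= & \mathsf{ret}\ \xi & \xi\in X(w)\\
\quad\mid & a:=v;\ t & a\in w,\ v\text{ a value over }w\\
\quad\mid & v\leftarrow\,!a;\ t(v) & a\in w,\ t(\cdot)\text{ a branching over }w\\
\quad\mid & \mathsf{new}\ \beta\ \mathsf{in}\ t & \beta\text{ a block over }w,\ t\text{ over }w+\operatorname{dom}\beta
\end{array}
$$

*Fig. 1. Syntax. Values read or written have the sort of $a$.*

The names of $\beta$ are bound, and $\mathsf{new}\ \varnothing\ \mathsf{in}\ t$ means $t$. The height of a program is an ordinal, and renaming does not increase it. Over a *finite signature*, meaning finitely many sorts and constructors, programs are finite trees.

**Remark.** As in [4], case analysis on equality of names is part of the framework. An ordinary loop-free program gives one tree for each way its initial variables can alias. Its pointer comparisons are then decided by the patterns. Assigning to one field is a read followed by a write.

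If $t$ has plain outcomes and $s(\cdot)$ is a branching on them over the same world, the *substitution* $t[s]$ replaces each leaf $\mathsf{ret}\ \xi$ by $s(\xi)$. This is sequential composition. An *equation* is a pair of programs over the same world with the same plain outcome family. Its *instances* are obtained by renaming and then substituting on both sides.

## 4. Memory with allocation

### 4.1 Results

An *input* for $w$ is a renaming $w\to w'$ together with a heap $h$ on $w'$. To run a program, rename it to $w'$ and execute it. A write updates the heap, a read of $a$ continues with $t(h(a))$, and an allocation adds its block.

The run ends in a *result* $(n,h',\xi)$ over $w'$. Here $n$ is the set of allocated names, $h'$ is a heap on $w'+n$, and $\xi\in X(w'+n)$. Results are taken up to renaming of $n$.

**Definition 3.** An *extension* of $(n,h',\xi)$ is a result $(n+\operatorname{dom}\gamma,\ h'+\gamma,\ \xi)$, where $\gamma$ is a block over $w'+n$. Two results are *equivalent* if they have a common extension. We write $t\equiv u$ if $t$ and $u$ give equivalent results on every input.

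The block $\gamma$ is garbage, since nothing outside it points into it. For plain outcomes, the *live part* of a result consists of $\xi$ and the cells reachable from $w'$ or from the names in $\xi$. Two results are then equivalent exactly when their live parts agree (Lemma 2).

### 4.2 The monad

Programs have the frame property of local reasoning [12]:

> If the input $h$ gives the result $(n,h',\xi)$, then the input $h+\gamma$ gives $(n,h'+\gamma,\xi)$.

Let $(TX)(w)$ be the set of all maps from inputs to equivalence classes of results that have this property and respect bijective renaming of the input. With sequential composition, $T$ is the monad of [2], written out in elements. The denotations of programs form the submonad $T_0$ generated by reading, writing and allocation.

## 5. The calculus of symbolic heaps

### 5.1 Laws

The laws are shown in Fig. 2. Both sides of each law are programs over $w$.

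$$
\begin{array}{rcll}
v\leftarrow\,!a;\ a:=v;\ t&=&t&(1)\\
a:=v;\ v'\leftarrow\,!a;\ t(v')&=&a:=v;\ t(v)&(2)\\
a:=v;\ a:=v';\ t&=&a:=v';\ t&(3)\\
a:=v;\ b:=v';\ t&=&b:=v';\ a:=v;\ t&(4)\\
\mathsf{new}\ \beta\ \mathsf{in}\ \mathsf{new}\ \gamma\ \mathsf{in}\ t&=&\mathsf{new}\ \beta+\gamma\ \mathsf{in}\ t&(5)\\
\mathsf{new}\ \beta\ \mathsf{in}\ a:=v;\ t&=&\mathsf{new}\ \beta[a\mapsto v]\ \mathsf{in}\ t&(6)\\
a:=v;\ \mathsf{new}\ \beta\ \mathsf{in}\ t&=&\mathsf{new}\ \beta\ \mathsf{in}\ a:=v;\ t&(7)\\
\mathsf{new}\ \beta\ \mathsf{in}\ t&=&t&(8)
\end{array}
$$

*Fig. 2. The calculus $C$. In (1) and (8), $t$ is over $w$. In (4), $a\ne b$. In (6), $a\in\operatorname{dom}\beta$. In (7), $a$ and $v$ are over $w$.*

Derivability is the least equivalence relation that contains these laws and is preserved by the constructs of Fig. 1. A *model* is an outcome family with natural read, write and allocation operations satisfying the laws. Programs modulo derivability form the free model on $X$. The laws *present* a monad if it is isomorphic to this monad of free models.

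No law for commuting reads is needed. Appendix A derives one such law, and Appendix B contains all proofs.

### 5.2 Completeness

**Theorem 1.** For every outcome family, $C$ derives $t=u$ if and only if $t\equiv u$. Hence laws (1)–(8) present $T_0$.

For a finite map $g$ from names to values, let $\mathsf{put}(g)$ be the sequence of writes $a:=g(a)$. By (4), their order does not matter. The proof brings both programs to a common tree of reads whose leaves have the form
$$\mathsf{new}\ \beta\ \mathsf{in}\ \mathsf{put}(g);\ \mathsf{ret}\ \xi .$$
In the terms of [1], the tree is a merge, $g$ is a symbolic heap, and $\beta$ supplies the missing binder for allocated addresses.

**Theorem 2.** If an equation is not derivable in $C$, then adding its instances to $C$ makes all programs with the same world and outcome family equal.

## 6. Cyclic garbage and finite presentations

### 6.1 Partial garbage collection

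A block $\beta$ defines a graph on $\operatorname{dom}\beta$, with an edge $a\to b$ whenever $b$ occurs in $\beta(a)$. A strongly connected component is *cyclic* if it contains an edge. Its *shape* is the restriction of $\beta$ to it, up to bijective renaming of the names that occur.

**Definition 4.** Let $\mathcal K$ be a set of shapes of cyclic components. A block is *$\mathcal K$-collectible* if all its cyclic components have shapes in $\mathcal K$. The calculus $C_{\mathcal K}$ is $C$ with (8) restricted to such blocks. The relation $\equiv_{\mathcal K}$ is defined as in Definition 3, with extensions restricted to such blocks.

**Theorem 3.** For every $\mathcal K$ and plain outcomes, $C_{\mathcal K}$ derives $t=u$ if and only if $t\equiv_{\mathcal K}u$.

For $\mathcal K=\varnothing$, results are compared after repeatedly deleting allocated cells to which nothing points. So $C_\varnothing$ is the complete theory of reference counting.

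**Theorem 4.** Let $\beta$ be a block consisting of one cyclic component. Then $C_{\mathcal K}$ derives $\mathsf{new}\ \beta\ \mathsf{in}\ \mathsf{ret}\ x=\mathsf{ret}\ x$ if and only if the shape of $\beta$ belongs to $\mathcal K$.

For example, the law that discards an unreachable ring of 100 cells does not follow from (1)–(7) together with the laws that discard all other components.

### 6.2 The dichotomy

A *finite presentation* of $T_0$ has two parts. The first is a finite set of programs with plain outcomes, used as operations. Every program must be equivalent to a term built from these operations and returns by renaming and substitution. The second is a finite set of valid equations between terms, whose instances derive all valid equations between terms.

A sort is *recursive* if it lies on a cycle of the graph that joins each sort to the argument sorts of its constructors.

**Theorem 5.** Let the signature be finite.

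(a) If no sort is recursive, then $T_0$ has a finite presentation.

(b) If some sort is recursive, then $T_0$ has no finite presentation, whichever operations are chosen. Moreover, no finite set of valid equations makes $C_\varnothing$ complete for $\equiv$.

Finitely many operations do suffice in case (b), because any block can be built by allocating cells and then linking them. It is the equations that cannot be made finite.

## 7. Procedures, effects and recursion

### 7.1 Unknown procedures

Modular reasoning must allow calls to code that is not available. Add instructions $v\leftarrow f(\bar a);\ t(v)$, where the procedure $f$ takes names and returns a value of a fixed sort.

An *implementation* $I$ may add new sorts to the signature and enlarge $w$ to a world $w'$ of global names. It gives each procedure a body, which is a branching over $w'$ on the arguments, made of call-free programs. A body may keep private state and retain any pointer it can reach. Let $t^I$ be the result of inlining the bodies. We write $t\simeq u$ if $t^I\equiv u^I$ for every implementation $I$.

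Add the following law, for arguments $\bar a$ in $w$:
$$\mathsf{new}\ \beta\ \mathsf{in}\ v\leftarrow f(\bar a);\ t(v)\;=\;v\leftarrow f(\bar a);\ \mathsf{new}\ \beta\ \mathsf{in}\ t(v).\tag{9}$$

**Theorem 6.** For loop-free programs with calls and plain outcomes, laws (1)–(9) derive $t=u$ if and only if $t\simeq u$.

Thus every equivalence of these programs that rests on a cell not having escaped follows from the single principle that its allocation can be postponed, together with Fig. 2.

### 7.2 Other effects

We return to call-free programs. Let $E$ be an equational theory with operations of finite arity, such as probabilistic or nondeterministic choice. Add programs $\mathit{op}(t_1,\dots,t_k)$, the equations of $E$, and the laws
$$a:=v;\ \mathit{op}(t_i)_i=\mathit{op}(a:=v;\ t_i)_i,\tag{10}$$
$$\mathsf{new}\ \beta\ \mathsf{in}\ \mathit{op}(t_i)_i=\mathit{op}(\mathsf{new}\ \beta\ \mathsf{in}\ t_i)_i.\tag{11}$$
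A run now produces an $E$-term whose leaves are results.

**Theorem 7.** This calculus derives $t=u$ if and only if, on every input, the two $E$-terms are equal in $E$ once equivalent results are identified.

### 7.3 The whole monad

With a recursive sort, operations of finite arity cannot present $T$. The number of cells reachable from a name is an element of $T$ with infinitely many outcomes, whereas a finite term has finitely many leaves. Finitary semantics is the subject of [3].

For $r\subseteq w$, an *$r$-snapshot* is a map $g$ from names to values whose domain is exactly the set of names reachable from $r$ through $g$. Patterns and branchings on snapshots are defined as in Definition 2. Add to Fig. 1 the instruction $g\leftarrow\mathsf{scan}\ r;\ t(g)$, which reads the part of the heap reachable from $r$. Its laws copy (1) and (2):
$$g\leftarrow\mathsf{scan}\ r;\ \mathsf{put}(g);\ t=t\qquad(t\text{ over }w),\tag{12}$$
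$$\mathsf{put}(g);\ g'\leftarrow\mathsf{scan}\ r;\ t(g')=\mathsf{put}(g);\ t(g)\qquad(g\text{ an }r\text{-snapshot}).\tag{13}$$

**Theorem 8.** Laws (1)–(8), (12) and (13) present $T$. That is, for every $X$ and $w$, denotation is a bijection from programs with $\mathsf{scan}$, modulo derivability, to $(TX)(w)$.

### 7.4 Recursion

Unfolding recursive definitions, as in the generalized heaps of [1], gives trees that need not be well-founded. Allow such trees in the language of Section 7.3, together with a leaf $\bot$ for divergence. Let $t|_k$ be $t$ with all subtrees at depth $k$ replaced by $\bot$.

We now derive inequations. The rules are reflexivity, transitivity, monotonicity, the laws of Theorem 8 in both directions, and
$$\bot\le t,\qquad a:=v;\ \bot\le\bot,\qquad \frac{t|_k\le u\ \text{ for all }k}{t\le u}.$$

**Theorem 9.** These rules derive $t\le u$ if and only if, on every input on which $t$ returns, $u$ returns an equivalent result.

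Infinitary rules cannot be avoided in general. With a list sort, $t\le\bot$ can express non-termination of a counter machine, so the valid inequations between recursive programs are not recursively enumerable.

## 8. Conclusion

Eight schemes of equations describe loop-free programs with pointers and allocation completely. Over a finite signature they reduce to finitely many equations exactly when no type is recursive. Otherwise infinitely many independent laws are needed to discard cyclic garbage.

The language has no deallocation, pointer arithmetic or stored procedures. The completeness proof enumerates aliasing cases, so it gives no useful bound on the length of derivations. Finding short derivations in the merged representation of [1] is a natural next problem.

## A. Example of a derivation

For $a\in w$, reading commutes with allocation:

$$
\begin{array}{lll}
&\mathsf{new}\ \beta\ \mathsf{in}\ v\leftarrow\,!a;\ t(v)\\
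=&v_0\leftarrow\,!a;\ a:=v_0;\ \mathsf{new}\ \beta\ \mathsf{in}\ v\leftarrow\,!a;\ t(v)&\text{by (1)}\\
=&v_0\leftarrow\,!a;\ \mathsf{new}\ \beta\ \mathsf{in}\ a:=v_0;\ t(v_0)&\text{by (7), (2)}\\
=&v_0\leftarrow\,!a;\ a:=v_0;\ v\leftarrow\,!a;\ \mathsf{new}\ \beta\ \mathsf{in}\ t(v)&\text{by (7), (2)}\\
=&v\leftarrow\,!a;\ \mathsf{new}\ \beta\ \mathsf{in}\ t(v)&\text{by (1).}
\end{array}
$$

The first program has branches in which $a$ points into $\beta$, and the last does not. The calculus has therefore proved that an old cell cannot point to a cell that has just been allocated.

## B. Proofs of theorems

Note that $C$ and $\equiv$ are $C_{\mathcal K}$ and $\equiv_{\mathcal K}$ for the set $\mathcal K$ of all shapes. We repeatedly use that the components of $\beta+\gamma$ are those of $\beta$ and those of $\gamma$, since no edge leads from $\beta$ into $\gamma$.

**Lemma 1.** Programs have the frame property.

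*Proof.* Throughout the run on $h+\gamma$, no instruction executed and no cell outside $\gamma$ mentions a name of $\gamma$. So the run executes the same instructions as on $h$ and leaves $\gamma$ unchanged. ∎

**Lemma 2.** (a) Having a common $\mathcal K$-collectible extension is an equivalence relation. (b) For plain outcomes, two results are equivalent if and only if their live parts agree up to renaming of allocated names.

*Proof.* (a) Two extensions of a result, by blocks $\gamma_1$ and $\gamma_2$ with disjoint domains, have the common extension by $\gamma_1+\gamma_2$. Collectible extensions compose, so transitivity follows. (b) An extension does not change the live part, and every result extends its live part. ∎

**Lemma 3.** Derivability in $C_{\mathcal K}$ is closed under renaming and substitution, and it implies $\equiv_{\mathcal K}$.

*Proof.* Renaming and substitution take each law to a law of the same scheme, without changing shapes. The first claim follows by induction on derivations.

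The two sides of (1)–(7) give identical results. By Lemma 1, the left side of (8) gives an extension by $\beta$ of the result of the right side.

It remains to check that $\equiv_{\mathcal K}$ is a congruence. A write or a read passes the same input to equivalent continuations. An allocation does too, and results equivalent over $w'+\operatorname{dom}\beta$ remain equivalent when the names of $\beta$ are counted as allocated. ∎

A *configuration* over $w$ is a program
$$\langle\beta,g,t\rangle=\mathsf{new}\ \beta\ \mathsf{in}\ \mathsf{put}(g);\ t,$$
where $\operatorname{dom}g\subseteq w$ and the values of $g$ are over $w+\operatorname{dom}\beta$. We call $t$ its *tail*. A cell is *known* if it lies in $\operatorname{dom}g$ or $\operatorname{dom}\beta$.

**Lemma 4.** Suppose the tail begins with an allocation, or with a read or write of a known cell. Then (2)–(7) prove the configuration equal to the one obtained by executing that instruction. The new configuration has the same $\operatorname{dom}g$ and a tail of smaller height.

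*Proof.* Move an allocation in front of $\mathsf{put}(g)$ by (7), and join it to $\beta$ by (5).

Absorb a write to $a\in\operatorname{dom}g$ into $g$ by (4) and (3). Move a write to $a\in\operatorname{dom}\beta$ in front of $\mathsf{put}(g)$ by (4), and absorb it into $\beta$ by (6).

For a read of $a$, let $v$ be the current content of $a$. The write case, used backwards, inserts $a:=v$ just before the read. Apply (2) and absorb the write again. ∎

**Lemma 5.** Let $K=\langle\beta,g,t\rangle$ and $a\in w\setminus\operatorname{dom}g$. Then $K=(v\leftarrow\,!a;\ a:=v;\ K)$ is derivable, and so is
$$a:=p;\ K=\langle\beta,\ g[a\mapsto p],\ t\rangle$$
for each pattern $p$ over $w$.

*Proof.* The first equation is (1). The second follows from (7) and (4). ∎

For each world $w$, fix a heap $\delta$ on new names $d$ that contains every sort occurring in $w$. The *test heap* $h_w$ on $w+d$ extends $\delta$ by giving each $a\in w$ the content of a cell of $\delta$ of the same sort.

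**Lemma 6.** Assume that $\mathcal K$ contains all shapes or that $X$ is plain. Let $K=\langle\beta,g,\mathsf{ret}\ \xi\rangle$ and $K'=\langle\beta',g',\mathsf{ret}\ \xi'\rangle$, with $\operatorname{dom}g=\operatorname{dom}g'$. If their results on $h_w$ are $\mathcal K$-equivalent, then $C_{\mathcal K}$ derives $K=K'$.

*Proof.* Let $(m,h^*,\zeta)$ be a common extension. Rename bound names so that $n=\operatorname{dom}\beta$ and $n'=\operatorname{dom}\beta'$ are subsets of $m$. Then $h^*$ agrees with $g$, $g'$, $\beta$ and $\beta'$, so $g=g'$. Both $\xi$ and $\xi'$ have the image $\zeta$ in $X(w+d+m)$.

Suppose $\mathcal K$ contains all shapes. Let $\nu$ be the restriction of $h^*$ to $d+m$. It is a block over $w$, and $\nu\setminus\beta$ is a block over $w+n$. By (8) and (5),
$$K=\mathsf{new}\ \beta\ \mathsf{in}\ \mathsf{new}\ (\nu\setminus\beta)\ \mathsf{in}\ \mathsf{put}(g);\ \mathsf{ret}\ \zeta=\langle\nu,g,\mathsf{ret}\ \zeta\rangle .$$
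The same holds for $K'$.

Suppose $X$ is plain, and take $\nu=\beta\cup\beta'$ instead. Renamings act injectively on $X$, so $\xi$ and $\xi'$ already agree over $w+(n\cup n')$. No edge of $h^*|_m$ leaves $n$, and none leaves $n'$. Hence every component of $\nu\setminus\beta$ is a component of the collectible block $h^*|_{m\setminus n}$. So $\nu\setminus\beta$ is collectible, and by symmetry so is $\nu\setminus\beta'$. The same calculation applies. ∎

**Proof of Theorems 1 and 3.** Soundness is Lemma 3. For completeness, we show that equivalent configurations $K,K'$ with the same $\operatorname{dom}g$ are provably equal. This suffices because $t=\langle\varnothing,\varnothing,t\rangle$. We use induction on the pair of heights of the tails, for all worlds at once.

If both tails are returns, apply Lemma 6. Otherwise assume that the tail of $K$ is not a return. If Lemma 4 applies, it lowers that height and preserves equivalence, so the induction hypothesis applies.

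In the remaining case the tail reads or writes an unknown cell $a\in w$. Apply Lemma 5, with this $a$, to both $K$ and $K'$. By congruence, it suffices to derive $a:=p;\ K=a:=p;\ K'$ for each pattern $p$. These programs are equivalent, since equivalence is preserved by renaming and by prefixing a write. They are provably equal to configurations with a common $\operatorname{dom}g$ containing $a$, and neither height has increased. Now Lemma 4 lowers the first height, and the induction hypothesis applies.

Finally, denotation maps the free model on $X$ onto $T_0X$ and respects returns and sequential composition. We have just shown that it is injective. ∎

**Lemma 7.** Let $\rho,\rho'$ be inequivalent results over $w'$ with plain outcomes. There is a branching $o(\cdot)$ over $w'$, using only reads, that returns $\mathit{yes}$ when run on the outcome and heap of $\rho$, and $\mathit{no}$ on those of $\rho'$.

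*Proof.* Let $N$ be the number of cells in the live part of $\rho$. The program $o(\xi)$ reads distinct cells reachable from $w'$ and $\xi$, stopping after $N$ reads or when none remain. It returns $\mathit{yes}$ exactly when the cells read, together with $\xi$, form the live part of $\rho$ up to renaming outside $w'$. In that case the cells read are closed under pointers, so they are the whole live part of the result examined. Lemma 2(b) finishes the proof. ∎

**Proof of Theorem 2.** Let $t=u$ be the added equation. By Theorem 1, some input heap $h$ on a world $w'$ gives inequivalent results. Rename $t,u$ to $w'$, and take $o$ from Lemma 7. Over the empty world,
$$\mathsf{new}\ h\ \mathsf{in}\ t[o]\equiv\mathsf{ret}\ \mathit{yes},\qquad \mathsf{new}\ h\ \mathsf{in}\ u[o]\equiv\mathsf{ret}\ \mathit{no},$$
because these programs touch only cells that they allocate, and all those cells end as garbage. Both equivalences are derivable by Theorem 1. The added equation therefore yields $\mathsf{ret}\ \mathit{yes}=\mathsf{ret}\ \mathit{no}$. Derivability is still closed under instances, and every pair of programs is an instance of this equation. ∎

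**Proof of Theorem 4.** If the shape is in $\mathcal K$, the equation is a case of (8). Otherwise count the components of that shape in the final heap. A $\mathcal K$-collectible extension preserves the count. On any input, the left side has one more such component than the right side. By Lemma 3, the equation is not derivable. ∎

**Proof of Theorem 5.** (a) Take reading, writing and allocation of one cell as operations. As laws, take (1)–(4), the one-cell cases of (6)–(8), and the exchange of two adjacent allocations when neither cell points to the other. Apart from its tail, each law mentions boundedly many names. So these laws are the instances of finitely many equations.

Every block is acyclic. Translate it into single allocations, placing each cell after those it points to. Any two such orders are connected by exchanges, so the translation validates (5). It validates (7) and (8) by iterating their one-cell cases.

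For (6), order the cells by sort, with argument sorts first. This order suits both $\beta$ and $\beta[a\mapsto v]$, and $v$ mentions no cell allocated at or after $a$. Move the write next to the allocation of $a$ by (7), and apply the one-cell case of (6).

Thus every derivation in $C$ translates into the finite system. The translation fixes programs that use only single allocations, so the system is complete by Theorem 1.

(b) Going $k$ times around a cycle of sorts gives a ring of cells, whose other pointers may be directed to external names. So there are infinitely many shapes. By Theorem 4, no $C_{\mathcal K}$ with $\mathcal K$ finite is complete for $\equiv$.

Let $F$ be a finite set of valid equations. By Theorem 1, each has a derivation in $C$. The derivation is finite, since every read has finitely many patterns. So some $C_{\mathcal K}$ with $\mathcal K$ finite derives $F$, and by Lemma 3 it derives all instances of $F$. Hence $C_\varnothing$ together with $F$ is incomplete.

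Now suppose that a finite presentation exists. Fix a heap $\delta$ containing every sort. Call the following programs *basic*: one read, one write, the allocation of one cell, and the allocation of $\delta$. Up to renaming there are finitely many, and each is equivalent to a term of the presentation. Let $F$ consist of these equivalences and the equations of the presentation. Choose a finite $\mathcal K$ such that $C_{\mathcal K}$ derives $F$ and $\delta$ is collectible.

For a block $\beta$, let $\beta_0$ give the same names values that point only into $\delta$. By (8) and (6), $C_{\mathcal K}$ derives
$$\mathsf{new}\ \beta\ \mathsf{in}\ t=\mathsf{new}\ \delta\ \mathsf{in}\ \mathsf{new}\ \beta_0\ \mathsf{in}\ \mathsf{put}(\beta);\ t.$$
By (5), $\beta_0$ splits into single cells. So every program is equal in $C_{\mathcal K}$ to one built from basic programs, and hence to a term of the presentation. Equivalent terms are provably equal by $F$. This makes $C_{\mathcal K}$ complete, a contradiction. ∎

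**Proof of Theorem 6.** Inlining takes laws (1)–(8) to laws of the same schemes and respects congruence. It takes (9) to a valid equation, because by Lemma 1 the body of $f$ neither touches nor returns a cell of $\beta$. This proves soundness.

For completeness, let $K\simeq K'$ be configurations with the same $\operatorname{dom}g$, and use the induction from Theorem 1. Its steps apply until each tail begins with a return or a call. Two returns are handled by Lemma 6. So let
$$K=\langle\beta,\ g,\ v\leftarrow f(\bar a);\ t(v)\rangle .$$
In the implementations below, unspecified branches return an arbitrary value. One can always be obtained by allocating a heap that contains the result sort.

*The first calls agree.* In both configurations, replace a leading call by a return labelled with the procedure and its arguments. Let $\rho,\rho'$ be the results on $h_w$, and suppose they are inequivalent.

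Add a global cell $z$ of a new sort with constants $\mathit{first},\mathit{yes},\mathit{no}$. If $z$ contains $\mathit{first}$, each procedure runs the branching of Lemma 7 on its own label and arguments, and stores the answer in $z$. Otherwise it leaves $z$ alone. Start from $h_w$ with $z\mapsto\mathit{first}$. Then $K$ ends with $z\mapsto\mathit{yes}$, while $K'$ ends with $z\mapsto\mathit{no}$ or $z\mapsto\mathit{first}$. This contradicts $K\simeq K'$.

By Lemma 2(b), after renaming, both configurations have the same $g$, the same call $f(\bar a)$, and the same live block $\lambda$. Write their blocks as $\lambda+\pi$ and $\lambda+\pi'$. Neither $g$ nor $\bar a$ mentions a cell of $\pi$. By (5), (7) and (9),
$$K=\mathsf{new}\ \lambda\ \mathsf{in}\ \mathsf{put}(g);\ v\leftarrow f(\bar a);\ s(v),\qquad s(v)=\mathsf{new}\ \pi\ \mathsf{in}\ t(v).$$
Rewrite $K'$ in the same way, with a branching $s'$.

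*The continuations agree.* Suppose $s_p\not\simeq s'_p$ for some pattern $p$. Choose an implementation $I_1$ and a heap $h_1$ that separate them. We may take both over the same world $w_1$, which contains $w$, the names $\bar b$ of $\lambda$, and the new names of $p$.

Define an implementation $I$ over $(w_1\setminus\bar b)+\{z\}$. Here $z$ has a new sort with constructors $\mathit{first}$ and $\mathit{later}(\bar b)$. Each procedure begins by reading $z$.

- On $\mathit{first}$, it locates the cells $\bar b$ by following fixed paths from $w$ and its arguments. These paths exist because $\lambda$ is live. It then executes $\mathsf{put}(h_1)$, sets $z:=\mathit{later}(\bar b)$ and returns $p$.
- On $\mathit{later}(\bar b)$, it runs its body from $I_1$, using the stored names $\bar b$.

Run the rewritten configurations under $I$ on a test heap in which $z\mapsto\mathit{first}$. After the first call, the heap on $w_1$ is $h_1$. The runs then continue as those of $s_p^{I_1}$ and $(s'_p)^{I_1}$ on $h_1$, except for the additional reads of $z$.

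Since $K\simeq K'$, the final live parts agree up to a renaming of allocated names. This renaming fixes $z$, and therefore fixes $\bar b$. It thus identifies the live parts over $w_1$, contrary to the choice of $I_1$ and $h_1$.

Hence $s_p\simeq s'_p$ for every $p$. These are configurations with empty $g$ and lower tails, so they are provably equal by induction. Congruence gives $K=K'$. ∎

**Proof of Theorem 7.** Soundness follows as in Lemma 3, applied to each leaf. For completeness, work with two $E$-terms whose leaves are configurations with a common $\operatorname{dom}g$.

If a tail begins with an operation of $E$, laws (10) and (11) move that operation outside the configuration. Law (10) also carries the write $a:=p$ of Lemma 5 to every leaf. Each round of the proof of Theorem 1 therefore replaces one tail by finitely many lower ones and raises no other height. We can use induction on the multiset of heights.

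When all tails are returns, run both terms on the test heap. By Lemma 6, leaves with equivalent results can be replaced by a common representative. The two terms are then equal in $E$. ∎

**Proof of Theorem 8.** Laws (12) and (13) are valid, and Lemmas 1 and 3 extend to $\mathsf{scan}$.

Let $t\equiv u$ over $w$. By (12) with $r=w$, it suffices to derive $\mathsf{put}(h);\ t=\mathsf{put}(h);\ u$ for each snapshot pattern $h$. These are equivalent configurations in which every cell is known, and execution preserves this property.

Lemma 4 extends to $\mathsf{scan}\ r$ in such a configuration. Let $g_0$ be the part of the current heap reachable from $r$. Insert $\mathsf{put}(g_0)$ before the tail by the write case used backwards, apply (13), and absorb the writes. Heights decrease, so both tails become returns after finitely many steps. Lemma 6 then gives the equality.

For surjectivity, let $\varphi\in(TX)(w)$. For each $w$-snapshot pattern $h$, choose a representative $(n,h',\xi)$ of $\varphi(h)$, and put
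$$t_h=\langle h'|_n,\ h'|_{\operatorname{dom}h},\ \mathsf{ret}\ \xi\rangle .$$
The program $h\leftarrow\mathsf{scan}\ w;\ t(h)$ agrees with $\varphi$ on these heaps. Up to renaming, every input has the form $h+\gamma$ for one of them. By the frame property, the program denotes $\varphi$. ∎

**Proof of Theorem 9.** The limit rule is sound because a run that returns has finite depth. The other rules are sound as before.

For completeness, by (12) it suffices to derive $\mathsf{put}(h);\ t\le\mathsf{put}(h);\ u$ for each $w$-snapshot pattern $h$. The steps of Lemma 4 on these configurations follow the runs of $t$ and $u$ on $h$.

Suppose $t$ returns on $h$. Then $u$ returns an equivalent result, and both tails become returns in finitely many steps. The two configurations overwrite their whole world. So their results on the test heap are these equivalent results with $\delta$ added, and Lemma 6 applies.

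Suppose $t$ does not return on $h$. Then every truncation of $\mathsf{put}(h);\ t$ reduces to some $\langle\beta,g,\bot\rangle$. This is at most $\bot$, by the rule for writes and (8). The limit rule gives $\mathsf{put}(h);\ t\le\bot\le\mathsf{put}(h);\ u$. ∎
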